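\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Constant Age Bound for ASUMAN in Fully-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ fully-connected nodes that track a source by gossiping. The source creates versions at Poisson rate $\lambda_e$ and delivers them to the nodes at total Poisson rate $\lambda$, and the nodes share a total gossip rate of $n\lambda$. In the ASUMAN scheme of Mitra and Ulukus, each new version triggers a back-off of $C$ times the minimum age, after which only the nodes that had this age gossip. Their main theorem states that, if $C\to0$ as $n\to\infty$, then the average version age of a node is $O(1)$, with asymptotic upper bound $2\lambda_e/\lambda+1$. We give a short, self-contained proof of this theorem. Looking backward in time, we find the last gossip opportunity of a node, the last version change before it, and the last delivery before that. If the opportunity was lost to the back-off, we repeat the search. Summing a geometric series shows that, starting from zero ages, the mean age is at most $(2\lambda_e/\lambda+1)e^{\lambda_eC(1+\lambda_e/\lambda)}$ at all times, for every $n\geq2$ and $C\geq0$. Thus, a bounded $C$ already suffices for $O(1)$ age. The same argument gives bounds when the gossiping nodes serve random subsets of the network, redrawn for each version, and when the source updates the nodes at unequal rates.
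\end{abstract}

\section{Introduction}

In a gossip network, nodes pass what they know to randomly chosen peers, with no central scheduler. When the information comes from a changing source, a natural measure of performance is the \emph{version age} \cite{yates21,bastopcu20,abolhassani21}, which counts the versions by which a node trails the source.

Reference \cite{yates21} shows that uniform gossiping among $n$ fully-connected nodes, with total gossip rate $n\lambda$, gives an average version age of order $\log n$. Many variants have followed: \cite{buyukates22} groups the nodes into clusters; \cite{kaswan22} obtains constant age with file slicing and network coding; \cite{mitra_dense} hands the whole gossip rate to the node most recently updated by the source; and \cite{srivastava25} lets the topology change over time. A survey is given in \cite{survey}.

Our subject is ASUMAN (age sense updating multiple access in networks), due to Mitra and Ulukus \cite{mitra22,mitra23}. It selects the freshest nodes in a distributed way, by making each node back off for $C$ times its age whenever the source changes. The main result \cite[Thm.~1]{mitra23} states that, with total gossip rate $n\lambda$ and $C\to0$ as $n\to\infty$, the average age is $O(1)$ and is asymptotically at most $2\frac{\lambda_e}{\lambda}+1$. Here, $\lambda_e$ is the rate at which the source changes and $\lambda$ is the rate at which it updates the network.

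The only proof for $C>0$ that we know of is the one in \cite{mitra22,mitra23}. It solves a recursion for the minimum age, treats $C=0$ with the stochastic hybrid system (SHS) method, and controls the back-off periods through an auxiliary process and a second recursion. It then assumes ergodicity, integrates the age over the two phases of the scheme, and takes limits in the network size and in time. Most of this work is caused by the back-off, whose length is unbounded and depends on the ages being estimated.

We instead read the system backward in time. This idea is not new. It appears for multi-hop networks in \cite{yates_moments,kaswan23}, and for rings with renewal updates in \cite{srivastava26}. The closest work in method is that of Maranzatto and Michelen \cite{maranzatto24}, who reverse the Poisson clocks of a gossip network and identify the age with a first passage time; \cite{maranzatto25} uses their identity to give short proofs of moment formulas for the age. Bounding the version age by the number of source changes in a time window appears in \cite{srivastava25}, and deriving constant age from a constant success probability per cycle appears in \cite{kaswan22}.

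The identity of \cite{maranzatto24} concerns fixed link rates, so it does not cover ASUMAN, where the rates depend on the ages. Our observation is that three consecutive backward waiting times determine both the back-off in force and a version that the gossiping nodes are sure to hold. The back-off then only sets the success probability in a sequence of independent trials. This gives a bound that holds for every $n$, every $C$ and every time, and it contains \cite[Thm.~1]{mitra23}. The proof uses only basic properties of Poisson processes and Jensen's inequality. It needs no SHS, no recursion, no separate treatment of $C=0$, and no exchange of limits.

The proof is in Section~\ref{sect:main}. Sections~\ref{sect:partial} and \ref{sect:asym}, which are not needed for the main theorem, apply the same argument to the partial connectivity and asymmetric models of \cite{mitra23}.

\section{System Model}

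We use the model of \cite{mitra23}. There is a source and a set $\mathcal{N}=\{1,\ldots,n\}$ of nodes, with $n\geq2$. The version $N_s(t)$ of the source increases by one at each \emph{self-update}, and the self-updates form a Poisson process of rate $\lambda_e>0$. The source sends its current version to each node according to an independent Poisson process of rate $\frac{\lambda}{n}$. We call these transmissions \emph{deliveries}. Taken over all nodes, they form a Poisson process of rate $\lambda>0$. The nodes also gossip with one another, sharing a total rate $B>0$.

Node $i$ keeps the newest version it has received, denoted by $N_i(t)$, and all versions are $0$ at time $0$. The version age of node $i$, its mean, and its steady-state average are
\begin{align}
\Delta_i(t)=N_s(t)-N_i(t),\qquad a_i(t)=\E[\Delta_i(t)],\qquad a_i=\lim_{t\to\infty}a_i(t). \label{defs}
\end{align}
Our bounds hold for $a_i(t)$ at every $t$, so their proofs do not use the existence of this limit. For completeness, we verify its existence in the Appendix.

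\section{Age of ASUMAN via Backward Tracing}\label{sect:main}

In this section, we recall the scheme and prove the main theorem. Let $T_1<T_2<\cdots$ be the self-update times, let $T_0=0$, and let $\mathcal{I}_k=[T_k,T_{k+1})$. Let $\tilde{\Delta}[k]=\min_j\Delta_j(T_k)$, and let $\mathcal{M}_k$ be the set of nodes that attain this minimum. Under ASUMAN, nobody gossips during the first $C\tilde{\Delta}[k]$ time units of $\mathcal{I}_k$. The rest of $\mathcal{I}_k$, which may be empty, is the \emph{gossiping phase}. In it, each member of $\mathcal{M}_k$ sends its version to each other node at Poisson rate $\frac{B}{|\mathcal{M}_k|(n-1)}$. We write
\begin{align}
\mu=\frac{B}{n-1},\qquad \tilde{a}=1+\frac{\lambda_e}{\lambda}.
\end{align}

It is convenient to generate the gossip at the receivers. Give each node an independent Poisson process of rate $\mu$, whose points we call \emph{ticks}. At a tick in the gossiping phase of $\mathcal{I}_k$, the node receives the version of a uniformly chosen member of $\mathcal{M}_k$. All other ticks are ignored. As in \cite{mitra23}, we allow a node to gossip to itself, which has no effect. By Poisson thinning, each member of $\mathcal{M}_k$ sends to each other node at rate $\mu/|\mathcal{M}_k|$, so this is exactly ASUMAN.

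Fix a node $i$. The self-updates, the deliveries, and the ticks of $i$ are three independent Poisson processes, so almost surely no two of their points coincide. We extend them to negative times, where they do not act on the network. Let $S(x,y]$ be the number of self-updates in $(x,y]$. The \emph{trace} from a time $x$ consists of three times $u<v<g$, found in the following order:
\begin{itemize}
\item $g$ is the last tick of node $i$ before $x$;
\item $v$ is the last self-update before $g$;
\item $u$ is the last delivery, to any node, before $v$.
\end{itemize}
We say that the trace \emph{ends} at $u$ and has \emph{cost} $K=S(u,x]$. With $M=S(u,v]$, we say that it \emph{succeeds} if $g-v\geq CM$, and that it \emph{fails} otherwise. Lemma~\ref{lem:path} shows that a successful trace bounds the age.

\begin{lemma}\label{lem:path}
Let $t\geq0$. If a trace from a time $x\leq t$ succeeds and ends at $u$, then $\Delta_i(t)\leq S(u,t]$.
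\end{lemma}

\begin{Proof}
If $u\leq0$, then $\Delta_i(t)\leq N_s(t)\leq S(u,t]$. Otherwise, $v=T_k$ and $g\in\mathcal{I}_k$ for some $k\geq1$. New versions enter the network only through deliveries, so the newest version held by any node at time $v$ is $N_s(u)$. Hence, all members of $\mathcal{M}_k$ hold this version at time $v$, and $\tilde{\Delta}[k]=M$. Success therefore means that $g$ lies in the gossiping phase. Thus, $N_i(t)\geq N_i(g)\geq N_s(u)$, which is the claim.
\end{Proof}

Next, Lemma~\ref{lem:trace} gives the mean cost of a trace and bounds its chance of success.

\begin{lemma}\label{lem:trace}
The trace from a fixed time $x$ has mean cost $\E[K]=\tilde{a}+\frac{\lambda_e}{\mu}$, and it succeeds with probability $p\geq e^{-\lambda_eC\tilde{a}}$.
\end{lemma}

\begin{Proof}
Read backward from $x$, the three processes are again independent Poisson processes. By the strong Markov property, they start afresh at $g$, at $v$, and at $u$. Thus, the waits $x-g$, $g-v$ and $v-u$ are exponential with rates $\mu$, $\lambda_e$ and $\lambda$, and $M$ is independent of $g-v$. On average, there are $\frac{\lambda_e}{\mu}$ self-updates in $(g,x]$ and $\frac{\lambda_e}{\lambda}$ in $(u,v)$. The only other self-update in $(u,x]$ is $v$ itself. Hence, $\E[M]=\tilde{a}$ and $\E[K]=\tilde{a}+\frac{\lambda_e}{\mu}$. Finally, Jensen's inequality gives
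\begin{align}
p=\mathbb{P}(g-v\geq CM)=\E\left[e^{-\lambda_eCM}\right]\geq e^{-\lambda_eC\tilde{a}},
\end{align}
as claimed.
\end{Proof}

We now obtain Theorem~\ref{thm:main} by repeating the trace until it succeeds.

\begin{theorem}\label{thm:main}
In the fully-connected network under ASUMAN, for all $n\geq2$, $B>0$, $C\geq0$ and $t\geq0$, every node $i$ satisfies
\begin{align}
a_i(t)\leq\left(\tilde{a}+\frac{\lambda_e}{\mu}\right)e^{\lambda_eC\tilde{a}}. \label{main}
\end{align}
In particular, for $B=n\lambda$,
\begin{align}
a_i\leq\left(2\frac{\lambda_e}{\lambda}+1\right)e^{\lambda_eC(1+\lambda_e/\lambda)}. \label{main2}
\end{align}
Hence, for $B=n\lambda$ and fixed $\lambda_e$ and $\lambda$, we have $a_i=O(1)$ if $C$ is bounded in $n$. If $C\to0$ as $n\to\infty$, then $\limsup_{n\to\infty}a_i\leq2\frac{\lambda_e}{\lambda}+1$, which is the bound for $C=0$.
\end{theorem}

\begin{Proof}
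Start the first trace at $t$, and start each later trace where the previous one ends. Let $K_r$ be the cost of the $r$th trace. If trace $R$ is the first to succeed, then Lemma~\ref{lem:path} gives $\Delta_i(t)\leq K_1+\cdots+K_R$. That is,
\begin{align}
\Delta_i(t)\leq\sum_{r\geq1}K_r\,\ind\{\text{the first $r-1$ traces fail}\}. \label{pathwise}
\end{align}
The backward processes start afresh at the end of each trace, so the pairs (cost, outcome) of the traces are i.i.d. In particular, $K_r$ is independent of the indicator that multiplies it. Taking expectations, as in the usual proof of Wald's identity, we get
\begin{align}
a_i(t)\leq\E[K]\sum_{r\geq1}(1-p)^{r-1}=\frac{\E[K]}{p}. \label{wald}
\end{align}
Lemma~\ref{lem:trace} turns this into \eqref{main}. For $B=n\lambda$, we have $\mu\geq\lambda$, which gives \eqref{main2} and the remaining claims.
\end{Proof}

The proof also accounts for each part of the constant $2\frac{\lambda_e}{\lambda}+1$. The wait for a delivery contributes $\frac{\lambda_e}{\lambda}$ versions, the self-update at which the gossiping nodes are selected contributes $1$, and the wait for a gossip contributes at most $\frac{\lambda_e}{\lambda}$.

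\section{Average Age Bound for Partial Connectivity}\label{sect:partial}

We next turn to the model of \cite[Thm.~2]{mitra23}. In each interval $\mathcal{I}_k$, every member of $\mathcal{M}_k$ draws a fresh, uniformly random set of $d$ other nodes, where $1\leq d\leq n-1$. During the gossiping phase, it gossips only to these nodes, at rate $\frac{B}{|\mathcal{M}_k|d}$ each. Let $\theta=\frac{d}{n-1}$.

\begin{theorem}\label{thm:partial}
In this model, for all $n\geq2$, $B>0$, $C\geq0$ and $t\geq0$,
\begin{align}
a_i(t)\leq\left(\frac{\tilde{a}}{\theta}+\frac{\lambda_e}{\mu}\right)e^{\lambda_eC\tilde{a}}. \label{partial}
\end{align}
\end{theorem}

\begin{Proof}
Let the ticks have rate $\frac{B}{d}=\frac{\mu}{\theta}$. A tick of $i$ in a gossiping phase still selects a uniform $j\in\mathcal{M}_k$, but the transmission now takes place only if $j=i$ or $i$ is in the set drawn by $j$. This produces the required rates. Call a successful trace \emph{useful} if it ends at $u\leq0$, or if the transmission at its tick $g$ takes place. The proof of Lemma~\ref{lem:path} applies to useful traces, so \eqref{pathwise} holds with ``fail'' replaced by ``are not useful''.

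Condition on all the Poisson processes, which fixes the traces. The ticks of the traces that end at positive times lie in different intervals $\mathcal{I}_k$. Given the random choices made in all earlier intervals, such a trace, if successful, is useful with probability at least $\theta$. The other successful traces are always useful. Thus, the conditional probability that none of the first $r-1$ traces is useful is at most
\begin{align}
\prod_{\ell=1}^{r-1}\left(1-\theta\,\ind\{\text{trace $\ell$ succeeds}\}\right).
\end{align}
This product is independent of $K_r$ and has mean $(1-\theta p)^{r-1}$, so $a_i(t)\leq\E[K]/(\theta p)$. Lemma~\ref{lem:trace}, with tick rate $\frac{\mu}{\theta}$, gives $\E[K]=\tilde{a}+\frac{\theta\lambda_e}{\mu}$ and the same bound on $p$, which proves \eqref{partial}.
\end{Proof}

For $B=n\lambda$, $d=\lfloor q(n-1)\rfloor$ with fixed $0<q\leq1$, and $C\to0$, the right side of \eqref{partial} tends to $\frac{1}{q}\left(1+\frac{\lambda_e}{\lambda}\right)+\frac{\lambda_e}{\lambda}$. This recovers the $O(1)$ scaling of \cite[Thm.~2]{mitra23}.

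\section{Average Age Bound for Asymmetric Update Rates}\label{sect:asym}

We return to the fully-connected network, and let the source update node $j$ at rate $\lambda_j\geq0$, where $\sum_j\lambda_j=\lambda$. The proof of \eqref{main} uses only the total delivery rate, so \eqref{main} still holds. Stopping a trace early at a delivery to node $i$ itself gives a sharper bound.

\begin{theorem}\label{thm:asym}
In this model, for all $n\geq2$, $B>0$, $C\geq0$ and $t\geq0$,
\begin{align}
a_i(t)\leq\frac{\lambda_e+\mu\tilde{a}}{\lambda_i+\mu}\,e^{\lambda_eC\tilde{a}}. \label{asym}
\end{align}
\end{theorem}

\begin{Proof}
In the trace from $x$, let $g$ be the last time before $x$ that is either a tick of $i$ or a delivery to $i$. If $g$ is a delivery, end the trace at $u=g$ and declare it successful. If $g$ is a tick, continue as before. Lemma~\ref{lem:path} remains true, since a delivery to $i$ at a time $u>0$ gives $N_i(u)=N_s(u)$.

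The wait $x-g$ is exponential with rate $\lambda_i+\mu$, the point $g$ is a tick with probability $\frac{\mu}{\lambda_i+\mu}$, and the backward processes start afresh at $g$. Therefore,
\begin{align}
\E[K]=\frac{\lambda_e}{\lambda_i+\mu}+\frac{\mu}{\lambda_i+\mu}\,\tilde{a},
\end{align}
and the success probability is still at least $e^{-\lambda_eC\tilde{a}}$. Successive traces remain i.i.d., so \eqref{wald} gives \eqref{asym}.
\end{Proof}

For $C=0$ and $B=n\lambda$, \eqref{asym} is the finite-$n$ bound that appears in the proofs of \cite[Lemma~2]{mitra23} (where $\lambda_i=\frac{\lambda}{n}$) and \cite[Thm.~6]{mitra23}.

\section{Conclusion and Discussion}

We gave a short proof of the main theorem of \cite{mitra23} on ASUMAN in fully-connected networks. The mean age of a node is at most the mean cost of one backward trace divided by its success probability. With total gossip rate $n\lambda$, the mean cost is at most $2\frac{\lambda_e}{\lambda}+1$, and the success probability is at least $e^{-\lambda_eC(1+\lambda_e/\lambda)}$. The resulting bound holds at all times and for all network sizes, and it shows that $O(1)$ age does not require a vanishing back-off constant.

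We then adapted the trace to random partial connectivity and to unequal source update rates. We did not treat the finite connectivity and clustered topologies of \cite{mitra23}, and all our results are upper bounds. A failed trace discards any other ticks that it passes over. Taking these ticks into account may give a better dependence on $C$.

\appendix[Existence of the Steady-State Average]

We check that the limit in \eqref{defs} exists in the setting of Theorem~\ref{thm:main}. Extend all the Poisson processes to the whole real line, and attach to each tick an independent uniform random variable that is used to select the sender. Start the network with zero ages at time $-t$, and let $X_t$ be the age of node $i$ at time $0$. Then $X_t$ has the same distribution as $\Delta_i(t)$.

Call an interval between consecutive self-updates \emph{complete} if every node receives a delivery in it. At the self-update that closes a complete interval, all ages equal $1$, whatever happened earlier. Almost surely, some complete interval lies before time $0$, so $X_t$ is constant for all large $t$. Moreover, $X_t$ is at most the number of self-updates between the last delivery to $i$ before time $0$ and time $0$, and this number has mean $n\lambda_e/\lambda$. By dominated convergence, $a_i(t)=\E[X_t]$ converges.

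The limit is also the long-run time average of the age. Indeed, the ends of the complete intervals cut the process into i.i.d.\ cycles. A cycle consists of a geometric number $G$ of intervals, its length has a finite second moment, and the age in it is at most $G$. Hence, the integral of the age over a cycle has finite mean. By the renewal-reward theorem, $\frac{1}{T}\int_0^T\Delta_i(t)\,dt$ converges almost surely to the limit of its expectation, which is $a_i$.

\begin{thebibliography}{99}

\bibitem{yates21}
R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, July 2021.

\bibitem{bastopcu20}
M.~Bastopcu and S.~Ulukus. Who should Google Scholar update more often? In \emph{IEEE Infocom}, July 2020.

\bibitem{abolhassani21}
B.~Abolhassani, J.~Tadrous, A.~Eryilmaz, and E.~Yeh. Fresh caching for dynamic content. In \emph{IEEE Infocom}, May 2021.

\bibitem{buyukates22}
B.~Buyukates, M.~Bastopcu, and S.~Ulukus. Version age of information in clustered gossip networks. \emph{IEEE Jour. on Selected Areas in Information Theory}, 3(1):85--97, March 2022.

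\bibitem{kaswan22}
P.~Kaswan and S.~Ulukus. Timely gossiping with file slicing and network coding. In \emph{IEEE ISIT}, June 2022.

\bibitem{mitra_dense}
P.~Mitra and S.~Ulukus. Timely opportunistic gossiping in dense networks. 2023. Available at arXiv:2301.00798.

\bibitem{srivastava25}
A.~Srivastava, T.~J. Maranzatto, and S.~Ulukus. Age of gossip with time-varying topologies. In \emph{IEEE ISIT}, June 2025.

\bibitem{survey}
P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. \emph{IEEE Trans. on Communications}, 73(8):6200--6220, 2025.

\bibitem{mitra22}
P.~Mitra and S.~Ulukus. ASUMAN: Age sense updating multiple access in networks. In \emph{Allerton Conference}, September 2022. Available at arXiv:2207.07094.

\bibitem{mitra23}
P.~Mitra and S.~Ulukus. Age-aware gossiping in network topologies. 2023. Available at arXiv:2304.03249.

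\bibitem{yates_moments}
R.~D. Yates. The age of information in networks: Moments, distributions, and sampling. 2018. Available at arXiv:1806.03487.

\bibitem{kaswan23}
P.~Kaswan and S.~Ulukus. Age of information with non-Poisson updates in cache-updating networks. 2023. Available at arXiv:2301.13830.

\bibitem{srivastava26}
A.~Srivastava and S.~Ulukus. Age of gossip in ring networks with non-Poisson updates. 2026. Available at arXiv:2605.05152.

\bibitem{maranzatto24}
T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. 2024. Available at arXiv:2409.12710.

\bibitem{maranzatto25}
T.~J. Maranzatto and S.~Ulukus. Deriving moments in the age of gossip process from percolation. 2025. Available at arXiv:2509.13981.

\end{thebibliography}

\end{document}
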